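\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\cE}{\mathcal{E}}

\title{BLIS-Net After Aggregation: Deep Graph Scattering Preserves the Length of Every Curve of Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph scattering networks represent a signal by a cascade of fixed wavelet filters and non-linearities, followed by a sum over the vertices. The BLIS module of Xu et al.\ is bi-Lipschitz before this sum is taken. However, the classifier sees only the sums, and conservation of energy does not say how strongly they contract differences between signals. We show that, for tight diffusion wavelets on any connected graph, there is no infinitesimal contraction at all: at infinite depth, the aggregated coefficients preserve the length of every continuous curve of signals. Moreover, at almost every signal all singular values of the Jacobian tend to one exponentially fast in the depth. The same results hold for the geometric scattering transform with a real tight wavelet frame. No assumption is made on the spectrum, edge weights or symmetries of the graph. We also show that the aggregated coefficients determine almost every signal, stably and at finite depth, up to finitely many ambiguities, and that one additional scalar reduces these ambiguities to graph automorphisms.
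\end{abstract}

\section{Introduction}

Many learning problems involve a large number of signals measured on one network, such as traffic counts on a road system or activity levels across brain regions. The geometric scattering transform \citep{zou,gama,gao,perlmutter} adapts the construction of \citet{mallat} to such data. It alternates wavelet filters with absolute values and then averages each channel. Since nothing in it is trained, one can ask precisely what information about the signal reaches the classifier.

\citet{blis} took up this question. They showed that the absolute value can identify distinct signals, and replaced it by a pair of opposite rectifiers, an activation also studied by \citet{shang}. For a tight frame, the resulting BLIS module $\mathbf B_m$ of depth $m$ satisfies
\begin{equation}\label{eq:source}
2^{-m}\|x-y\|^2\le\|\mathbf B_mx-\mathbf B_my\|^2\le\|x-y\|^2 .
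\end{equation}
Their network, BLIS-Net, sums each channel of $\mathbf B_mx$ over the vertices and classifies the sums.

However, \eqref{eq:source} does not reach the features that are classified. Its lower bound comes from the fact that each layer can be undone linearly, and this is no longer possible after summation. The bound also degenerates with depth. For averaged scattering coefficients, the general theory provides non-expansiveness and conservation of energy \citep{mallat,mw,zou,perlmutter}, the latter now known for all Euclidean Parseval filter banks with a low-pass channel \citep{getter}. These properties allow an almost total loss of information, since $x\mapsto\|x\|$ has both. The positive results that we know of change the architecture. \citet{haar} recover almost every signal by combining many different Haar scattering transforms, and \citet{fsw} obtain a bi-Lipschitz graph network by replacing sums with an aggregation based on sorting. For sums, piecewise linear multiset networks are known not to be injective \citep{amir}.

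Here we analyze the aggregated network itself. It is invariant under graph automorphisms, so it must bring some distant signals together. We prove that it does so only by bending and folding the signal space, without shortening any curve. Our contributions are the following:
\begin{enumerate}
\item On every connected graph, the aggregated BLIS coefficients of infinite depth preserve the length of every continuous curve (Theorem~\ref{thm:length}). So does the geometric scattering transform.
\item Distances between most nearby signals are preserved up to a relative error that is exponentially small in the depth plus a power of the distance (Theorem~\ref{thm:rate}).
\item Almost every signal is determined by finitely many aggregated coefficients up to a finite set, with a Lipschitz error bound. Appending one third moment determines it up to graph automorphism (Theorem~\ref{thm:fibers}).
\end{enumerate}
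The results concern tight frames, including the family $\mathcal W_J^{(1)}$ used in the experiments of \citet{blis}. Our constants come from a compactness argument and are not explicit.

\section{Background}

\subsection{Notation and Preliminaries}

Let $G=(V,E,w)$ be a connected graph with $n\ge2$ vertices and positive edge weights. A signal is a vector $x\in\R^n$ with entries $x(v)$, $v\in V$. We write $A$ for the adjacency matrix, $\mathbf d$ for the degree vector and $D=\operatorname{diag}(\mathbf d)$, and we set
\[
T=\tfrac12\big(I+D^{-1/2}AD^{-1/2}\big),\qquad P=D^{1/2}TD^{-1/2}=\tfrac12\big(I+AD^{-1}\big).
\]
All norms are Euclidean, and the squared norm of a list is the sum of the squared norms of its entries. The length $\len(\gamma)\in[0,\infty]$ of a continuous curve is the supremum of $\sum_i\|\gamma(t_{i+1})-\gamma(t_i)\|$ over partitions of its domain. We often omit the composition sign.

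\subsection{Tight Wavelet Frames}

By a \emph{tight wavelet frame} we mean real $n\times n$ matrices $\Psi_0,\dots,\Psi_J,\Phi$ and a unit vector $\phi$ with positive entries such that
\begin{equation}\label{eq:frame}
\|\Phi x\|^2+\sum_{j=0}^J\|\Psi_jx\|^2=\|x\|^2\ \text{ for all }x,\qquad \Phi\phi=\phi,\qquad\bigcap_{j=0}^J\ker\Psi_j=\R\phi .
\end{equation}
Let $X=\phi^\perp$ and let $Q=I-\phi\phi^T$ be the projection onto $X$. By \eqref{eq:frame} we have $\Phi^T\phi=\phi$, so $\Phi$ commutes with $Q$.

The main example is the family $\mathcal W_J^{(1)}$ of \citet{perlmutter} and \citet{blis}. Given integers $0=s_0<s_1<\dots<s_{J+1}$, these \emph{diffusion wavelets} are
\begin{equation}\label{eq:diffusion}
\Psi_j=\big(T^{s_j}-T^{s_{j+1}}\big)^{1/2},\qquad\Phi=T^{s_{J+1}/2},\qquad\phi=\sqrt{\mathbf d}\,/\,\|\sqrt{\mathbf d}\|.
\end{equation}
They satisfy \eqref{eq:frame} because their squares telescope, the spectrum of $T$ lies in $[0,1]$, and the eigenvalue $1$ is simple.

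Whenever we discuss BLIS, we assume in addition that \emph{$\Phi$ has nonnegative entries}. For \eqref{eq:diffusion} this holds on every graph when $s_{J+1}$ is even, and in particular for dyadic scales with $J\ge1$.

\subsection{BLIS and the Graph Scattering Transform}

Put $F_j=\Psi_j$ for $j\le J$ and $F_{J+1}=\Phi$, and let $\sigma_1(u)=\max(u,0)$ and $\sigma_2(u)=\max(-u,0)$ act entrywise. For a path $p=(j_1,k_1,\dots,j_m,k_m)$ of order $|p|=m$, the BLIS channel is
\[
B[p]x=\sigma_{k_m}F_{j_m}\cdots\sigma_{k_1}F_{j_1}x,
\]
and $\mathbf B_mx$ is the list of all channels of order $m$. We split it into the \emph{aggregated coefficients} and the \emph{residual},
\begin{equation}\label{eq:blis}
S_mx=\big(\langle\phi,B[p]x\rangle\big)_{|p|=m},\qquad R_mx=\big(QB[p]x\big)_{|p|=m}.
\end{equation}
This is the aggregation used in BLIS-Net, written in symmetric coordinates. Indeed, if the filters are built from $P$, the channels of a signal $\mathbf x$ are $D^{1/2}B[p]x$ with $x=D^{-1/2}\mathbf x$. Their vertex sums form the vector $\|\sqrt{\mathbf d}\|\,S_mx$, and $\|x\|$ is the weighted norm of $\mathbf x$ for which that frame is tight.

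For the scattering transform, let $U[j_1,\dots,j_m]x=|\Psi_{j_m}\cdots|\Psi_{j_1}x|\cdots|$, let $U[\emptyset]x=x$, and set
\begin{equation}\label{eq:scat}
S_mx=\Big((\Phi U[p]x)_{|p|<m},\ (\langle\phi,U[p]x\rangle)_{|p|=m}\Big),\qquad R_mx=\big(QU[p]x\big)_{|p|=m}.
\end{equation}
This is an orthogonal projection of the usual windowed coefficients of orders at most $m$, so our lower bounds apply to those too. Global averaging in every layer is also covered: replace $\Phi$ by $\phi\phi^T$ and add $\Phi Q$ to the wavelets.

Unless stated otherwise, $S_m$ denotes either \eqref{eq:blis} or \eqref{eq:scat}. We will use the following standard properties. The decay estimate is the positivity argument of \citet{mw}; see also \citet{perlmutter}.

\begin{proposition}\label{prop:basic}
The map $(S_m,R_m)$ is non-expansive, preserves norms, and preserves the speed of a Lipschitz curve at almost every time. Each $S_m$ is an orthogonal projection of $S_{m+1}$, and there is $\rho\in(0,1)$ with $\|R_mx\|^2\le\rho^{m-1}\|x\|^2$. Hence the $S_m$ converge to a non-expansive, norm-preserving map $S:\R^n\to\ell^2$.
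\end{proposition}
A proof is included in Appendix~\ref{app:basic}.

\section{The Geometry of the Aggregated Coefficients}

\subsection{Preservation of Length}

Proposition~\ref{prop:basic} says that the part discarded by aggregation becomes small. It does not say that the derivative of that part becomes small. For instance, the successive compositions of the maps $t\mapsto|t-2^{-k}|$, $k=1,2,\dots$, tend to zero on $[0,1]$ while keeping slope $\pm1$. Our main result shows that scattering networks cannot hide a variation of the signal in this way.

\begin{theorem}\label{thm:length}
For every tight wavelet frame and every continuous curve $\gamma:[0,1]\to\R^n$,
\[
\lim_{m\to\infty}\len(S_m\gamma)=\len(S\gamma)=\len(\gamma).
\]
If $\gamma$ is Lipschitz, then $\int_0^1\|(R_m\gamma)'\|^2\,dt\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:length}, and its idea is as follows. Since $R_m\gamma$ is exponentially small, it can keep its speed only by oscillating at exponentially small scales. The network would therefore have to fold the curve at a steady rate. A fold occurs where a wavelet coefficient changes sign. But the network outputs a weighted $\ell^1$ norm of the wavelet coefficients, and this norm has a corner at each sign change. The main work is to show that the corners cannot persistently cancel against bends made in earlier layers. Steady folding would then send more energy to the output than the curve has.

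The convergence is uniform in the following sense (see Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:geodesic}
Let $d_m(x,y)$ be the infimum of $\len(S_m\gamma)$ over all continuous curves from $x$ to $y$. Then $d_m(x,y)\to\|x-y\|$ uniformly on bounded sets.
\end{corollary}

\begin{remark}
\citet{blis} also allow the diffusion matrix $W^{-1}TW$ for any positive diagonal $W$. Vertex sums then correspond to replacing $\phi$ in $S_m$ by $\mu=W^{-1}\mathbf 1$. We have $\langle\mu,B[p]x\rangle=\langle\mu,\phi\rangle\langle\phi,B[p]x\rangle+\langle\mu,QB[p]x\rangle$. By the last assertion of Theorem~\ref{thm:length}, the image of a Lipschitz curve therefore has length tending to $\langle\mu,\phi\rangle\len(\gamma)$. Thus the choice of $W$ contributes only a positive constant factor.
\end{remark}

\subsection{A Local Isometry at Finite Depth}

The next theorem gives a rate and applies to finite differences. The same constants work for every line, however it is placed relative to the symmetries of the graph.

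\begin{theorem}\label{thm:rate}
There are $C,\alpha>0$, depending only on the frame, such that
\[
1-C\big(h^\alpha+e^{-\alpha m}\big)\le\int_0^1\frac{\|S_m(x+(t+h)e)-S_m(x+te)\|^2}{h^2}\,dt\le1
\]
for all $\|x\|\le1$, all unit vectors $e$, all $0<h\le1$ and all $m\ge1$.
\end{theorem}

We prove this in Appendix~\ref{app:rate}. The integrand never exceeds one, so it is close to one for most $t$ when $h$ is small and $m$ is large. In contrast with \eqref{eq:source}, the bound holds after aggregation and improves with depth. Letting $h\to0$ gives the following (see Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:jacobian}
For all $x,y$ in the unit ball, the segment $[x,y]$ satisfies $\len(S_m[x,y])\ge\|x-y\|-2Ce^{-\alpha m}$. For almost every $x\in\R^n$, all $n$ singular values of the Jacobian of $S_m$ at $x$ lie in $[1-e^{-\alpha m/2},1]$ once $m$ is large enough.
\end{corollary}

A Jacobian with singular values near one is known as dynamical isometry \citep{pennington}. It can be enforced by making each layer preserve gradient norms \citep{li}. Here it emerges in a network whose last layer keeps only one number from each channel.

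\subsection{Recovering the Signal}

We now describe the sets $\mathcal F(x)=\{y:Sy=Sx\}$ of signals that the network cannot tell apart. Let $\mu_3(x)=\sum_v(D^{1/2}x)(v)^3$ be the third moment of $\mathbf x=D^{1/2}x$, which is one of the zeroth-order features of \citet{gao}.

\begin{theorem}\label{thm:fibers}
Every $\mathcal F(x)$ is at most countable. For almost every $x$, the following hold.
\begin{enumerate}
\item $\mathcal F(x)$ is finite, and there are $m\ge1$ and $c>0$, depending on $x$, with
\[
\|S_my-S_mx\|\ge c\operatorname{dist}(y,\mathcal F(x))\qquad\text{for all }y\in\R^n.
\]
\item For BLIS with diffusion wavelets, each $y\in\mathcal F(x)$ equals $Mx$ for an orthogonal matrix $M$ with $MT=TM$ and $M\phi=\phi$. Moreover, $(Sy,\mu_3(y))=(Sx,\mu_3(x))$ if and only if $y$ is the image of $x$ under an automorphism of $G$.
\end{enumerate}
\end{theorem}
The proof, which is much simpler than that of Theorem~\ref{thm:length}, is in Appendix~\ref{app:fibers}.

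\section{Examples}\label{sec:examples}

The following examples use BLIS with diffusion wavelets and show that the qualifications in Theorems~\ref{thm:length} and~\ref{thm:rate} are needed. On a complete graph with $n\ge3$ we have $\Psi_j=a_jQ$ and $\Phi=\phi\phi^T+a_{J+1}Q$, where all $a_j>0$ and $\sum_ja_j^2=1$.

\subsection{The triangle}
Let $x_t=(2+t,2-t,1)$. By symmetry $Sx_t=Sx_{-t}$, so the average over $t$ in Theorem~\ref{thm:rate} cannot be replaced by a pointwise bound. At $t=0$, every wavelet response in a nonzero channel is a nonzero multiple of $(1,1,-2)$, and so has no zero entry. Hence $S_m$ is linear near $x_0$. Since $t\mapsto S_mx_t$ is even, it is constant near $t=0$. Thus no finite depth preserves all lengths. This is the mechanism found by \citet{amir} for multisets.

\subsection{Large complete graphs}
Let $\delta_v$ be the indicator of a vertex. Then $\sigma_1(\Psi_jQ\delta_v)=a_j(1-1/n)\delta_v$. Keeping only the paths that use $\sigma_1$ throughout gives $\|R_m\delta_v\|^2\ge(1-1/n)^{2m+1}$. The segment from $0$ to $\delta_v$ therefore has an image of length at most $\sqrt{(2m+1)/n}$. So the constants must depend on the graph, and depth of order $n$ can be necessary.

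\subsection{Cycles}
On a cycle of odd length, trigonometric interpolation defines fractional translates $x(\cdot-t)$. As $t$ runs from $0$ to $1$, their coefficients trace a closed curve, which by Theorem~\ref{thm:length} is as long as the curve of translates. On the continuous circle, translation-invariant coefficients would not move at all. The finiteness of the domain is therefore essential.

\section{Conclusion and Future Work}

We have shown that deep scattering networks with real tight wavelets preserve the intrinsic geometry of the signal space on every connected graph, even after each channel has been summed over the vertices.

Three questions remain. First, we do not know whether depth polynomial in $n$ suffices on unweighted graphs, and our results give no numerical guarantee at the small depths used in practice. Second, the polynomial wavelets $\mathcal W_J^{(2)}$ are not tight, and our proof does not apply to them. Third, we have not decided whether the third moment can be removed from Theorem~\ref{thm:fibers} on every graph.

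\appendix

\section{Proof of Proposition \ref{prop:basic}}\label{app:basic}

We first put both networks in a common form, which is used in all later proofs.

\subsection{The network as a tree}

We define a finite alphabet of maps $N_a:X\to X$ and an output map $o$. For BLIS, the letters are the pairs $(j,k)$ with $j\le J$, together with one letter $\circ$, and
\[
N_{(j,k)}y=Q\sigma_k(\Psi_jy),\qquad N_\circ y=\Phi y,\qquad o(y)=\big(\langle\phi,\sigma_k(\Psi_jy)\rangle\big)_{j\le J,\,k=1,2}.
\]
For scattering, the letters are $0,\dots,J$, and
\[
N_jy=Q|\Psi_jy|,\qquad o(y)=\big(\Phi y,\ (\langle\phi,|\Psi_jy|\rangle)_{j\le J}\big).
\]
For words $q$, let $N_\emptyset=I$, $N_{qa}=N_aN_q$ and $o_q=oN_q$. We write $\mathbf N_m=(N_q)_{|q|=m}$ and $\mathbf O_m=(o_q)_{|q|=m}$. All these maps are positively homogeneous.

Let $y_1(x),\dots,y_r(x)\in X$ be the entries of $R_1x$. Up to an orthogonal change of coordinates and the deletion of entries that vanish identically,
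\begin{equation}\label{eq:tree}
S_{m+1}x=\big(S_1x,\ (\mathbf O_ky_i(x))_{i\le r,\,k<m}\big),\qquad R_{m+1}x=\big(\mathbf N_my_i(x)\big)_{i\le r}.
\end{equation}
Indeed, every channel $y$ satisfies $\Psi_jy=\Psi_jQy$ and $\Phi y=\langle\phi,y\rangle\phi+\Phi Qy$. In BLIS, every channel of order at least one is also nonnegative, so $\sigma_1(\Phi y)=\Phi y$ and $\sigma_2(\Phi y)=0$. We use the coordinates \eqref{eq:tree} from now on.

\subsection{Frozen gates}

A \emph{gate at $q$} is a triple $g=(q,j,v)$ with $j\le J$ and $v\in V$. Its input is $u_g(y)=(\Psi_jN_qy)(v)$, and it applies $u\mapsto(\sigma_1(u),\sigma_2(u))$ or $u\mapsto|u|$. To \emph{freeze} $g$ with sign $\tau_g\in\{\pm1\}$ is to replace this map by the linear map that agrees with it where $\tau_gu\ge0$. A gate that is not frozen is \emph{free}. Freezing any set of gates gives a \emph{partially frozen network}, with its own maps $N_q$, $o_q$ and $u_g$.

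Every partially frozen network, including the original one, has the following two properties. First, for all $y,y'\in X$ and $k\ge0$,
\begin{equation}\label{eq:energy}
\|y-y'\|^2=\sum_{|q|<k}\Big(\|o_qy-o_qy'\|^2+\lambda_q(y,y')\Big)+\sum_{|q|=k}\|N_qy-N_qy'\|^2,
\end{equation}
where the \emph{loss} at $q$ is
\[
\lambda_q(y,y')=\kappa_0\sum_{g\text{ free at }q}\max\big(0,-u_g(y)u_g(y')\big),
\]
with $\kappa_0=2$ for BLIS and $\kappa_0=4$ for scattering. To see this, note that the frame and the splitting $\R^n=\R\phi\oplus X$ are isometries, as is each frozen gate. A free gate preserves $(u-u')^2$ when $uu'\ge0$ and lowers it by $\kappa_0|uu'|$ otherwise. In particular, a fully frozen network is a linear isometry at each depth.

Second, adding up the entries of $o_qy$ of the form $\langle\phi,\cdot\rangle$ gives
\begin{equation}\label{eq:ell1}
\sum_{g=(q,j,v)\text{ free}}\phi(v)\,|u_g(y)|+\sum_{g=(q,j,v)\text{ frozen}}\phi(v)\,\tau_gu_g(y).
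\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
The gates, including those of the first layer, are non-expansive, preserve norms, and preserve the speed of a Lipschitz input almost everywhere. All other operations in $(S_m,R_m)$ are linear isometries. The nesting of the $S_m$ is visible in \eqref{eq:tree}. For $y\in X$, the last condition in \eqref{eq:frame} gives
\[
\|o(y)\|^2\ge\tfrac12\sum_j\langle\phi,|\Psi_jy|\rangle^2\ge\tfrac12\min_v\phi(v)^2\sum_j\|\Psi_jy\|^2\ge(1-\rho)\|y\|^2
\]
for some $\rho\in(0,1)$. By \eqref{eq:energy} with $y'=0$ and induction, the original network satisfies
\begin{equation}\label{eq:decay}
\|\mathbf N_my\|^2\le\rho^m\|y\|^2 .
\end{equation}
Together with \eqref{eq:tree}, this proves the remaining claims.
\end{proof}

\section{Proof of Theorem \ref{thm:length}}\label{app:length}

For continuous $f$ on $[0,1]$ with values in a Euclidean space, we measure how far $f$ is from affine by
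\[
H(f)=\sum_{i\ge0}2^{i/2}\sum_{[a,b]\in\mathcal D_i}\big\|f(a)-2f\big(\tfrac{a+b}2\big)+f(b)\big\|^2,
\]
where $\mathcal D_i$ consists of the $2^i$ dyadic intervals of length $2^{-i}$. This is finite when $f$ is Lipschitz. For a curve $\eta:[0,1]\to X$, we write $\lambda_q(\eta)=\lambda_q(\eta(\frac14),\eta(\frac34))$.

The proof relies on two lemmas. The first is the central estimate. It bounds the total loss by the bending of the outputs plus an arbitrarily small multiple of the bending of the hidden channels.

\begin{lemma}\label{lem:key}
For every $\varepsilon>0$ there is an integer $\nu\ge1$ such that
\[
\sum_q\omega^{|q|}\lambda_q(\eta)\le4\sum_q\omega^{|q|}\Big(\varepsilon H(N_q\eta)+\nu H(o_q\eta)\Big)
\]
for every Lipschitz $\eta:[0,1]\to X$ and every $\omega\in[2^{-1/\nu},1]$.
\end{lemma}

\begin{lemma}\label{lem:inverse}
There is a countable family of pairs $(m,L)$, with $L$ a linear map, such that each $x\in\R^n$ satisfies $x=LS_mx$ for at least one pair.
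\end{lemma}

They are proved in Appendices~\ref{app:key} and~\ref{app:inverse}.

\subsection{Summing over positions and scales}

For a compactly supported Lipschitz function $f$ on $\R$ and an integer $l\ge0$, put $\cE(f)=\int\|f'\|^2$ and
\begin{align*}
c_l(f)&=4^l\int\|f(t+2^{-l})-f(t)\|^2\,dt,\\
b_l(f)&=4^l\int\|f(t+2^{-l})-2f(t+2^{-l-1})+f(t)\|^2\,dt .
\end{align*}
The parallelogram law, dominated convergence and the triangle inequality give, respectively,
\begin{equation}\label{eq:cb}
c_{l+1}(f)=c_l(f)+b_l(f),\qquad c_l(f)\uparrow\cE(f),\qquad c_l(f)\le4^{l+1}\int\|f\|^2 .
\end{equation}
Let $f_{l,t}(s)=2^lf(t+2^{-l}s)$ for $s\in[0,1]$. The squared second difference of $f_{l,t}$ on an interval of $\mathcal D_i$ has integral $4^{-i}b_{l+i}(f)$ with respect to $t$. Hence
\begin{equation}\label{eq:window}
\int H(f_{l,t})\,dt=\sum_{i\ge0}2^{-i/2}b_{l+i}(f).
\end{equation}

Now let $\zeta:\R\to X$ be Lipschitz and compactly supported. By \eqref{eq:energy},
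\begin{equation}\label{eq:loss}
\begin{split}
\Lambda_{l,m}&:=4^l\int\sum_{|q|=m}\lambda_q\big(\zeta(t),\zeta(t+2^{-l})\big)\,dt\\
&\phantom{:}=c_l(\mathbf N_m\zeta)-c_l(\mathbf N_{m+1}\zeta)-c_l(\mathbf O_m\zeta).
\end{split}
\end{equation}
Since speeds are preserved, we also have
\begin{equation}\label{eq:speed}
\cE(\zeta)=\cE(\mathbf N_m\zeta)+\sum_{k<m}\cE(\mathbf O_k\zeta).
\end{equation}
For $\varepsilon,\nu,\omega$ as in Lemma~\ref{lem:key}, define
\[
\Lambda_l=\sum_m\omega^m\Lambda_{l,m},\qquad\beta_l=\sum_m\omega^mb_l(\mathbf N_m\zeta),\qquad\beta_l^o=\sum_m\omega^mb_l(\mathbf O_m\zeta).
\]
Apply the lemma to $\zeta_{l,t}$ and integrate in $t$. The left side becomes $\Lambda_{l+1}/4$, so \eqref{eq:window} yields
\begin{equation}\label{eq:flux}
\Lambda_{l+1}\le16\sum_{i\ge0}2^{-i/2}\big(\varepsilon\beta_{l+i}+\nu\beta^o_{l+i}\big).
\end{equation}
We will use below that $\sum_i2^{-i/2}<4$.

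\subsection{Lipschitz curves}

By \eqref{eq:speed}, the limit $\theta=\lim_m\cE(\mathbf N_m\zeta)$ exists. We show that $\theta=0$. Take $\omega=1$. By \eqref{eq:decay} and \eqref{eq:cb}, $c_l(\mathbf N_m\zeta)\to0$ as $m\to\infty$. So \eqref{eq:loss} telescopes, and monotone convergence gives
\[
\Lambda_l=c_l(\zeta)-\sum_mc_l(\mathbf O_m\zeta)\longrightarrow\cE(\zeta)-\sum_m\cE(\mathbf O_m\zeta)=\theta\qquad(l\to\infty).
\]
Next, $\sum_l\beta_l^o\le\cE(\zeta)$, and for $L\ge1$,
\[
\sum_{l<L}\beta_l\le\sum_mc_L(\mathbf N_m\zeta)\le\sum_m\min\Big(\cE(\zeta),\,4^{L+1}\rho^m\!\int\|\zeta\|^2\Big)\le C_\zeta L,
\]
where $C_\zeta$ is independent of $L$ and $\varepsilon$. Averaging \eqref{eq:flux} over $l<L$ gives
\[
\frac1L\sum_{l<L}\Lambda_{l+1}\le\frac{16}L\sum_{i\ge0}2^{-i/2}\big(\varepsilon C_\zeta(L+i)+\nu\cE(\zeta)\big).
\]
Letting $L\to\infty$, we obtain $\theta\le64\varepsilon C_\zeta$. Since $\varepsilon$ is arbitrary, $\theta=0$.

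Given a Lipschitz curve $\gamma$ in $\R^n$, extend it to a compactly supported one and apply this to each $\zeta=y_i\gamma$. By \eqref{eq:tree}, $\cE(R_m\gamma)\to0$. Proposition~\ref{prop:basic} then gives
\begin{equation}\label{eq:aespeed}
\|(S_m\gamma)'(t)\|\uparrow\|\gamma'(t)\|\qquad\text{for almost every }t.
\end{equation}

\subsection{Continuous curves}

Exchanging two suprema shows that $\len(S_m\gamma)\uparrow\len(S\gamma)\le\len(\gamma)$. It suffices to prove $\|\gamma(1)-\gamma(0)\|\le\len(S\gamma)$, because this can then be applied to each arc of a partition.

We may assume that $\ell=\len(S\gamma)$ is finite. For $\delta>0$, use $\delta t+\len(S\gamma|_{[0,t]})$ as a new parameter. Then $\gamma$ is continuous on $[0,\ell+\delta]$ and $S\gamma$ is $1$-Lipschitz. By Lemma~\ref{lem:inverse}, this interval is a countable disjoint union of Borel sets $Y$, on each of which $\gamma$ agrees with a Lipschitz curve $\gamma_Y=LS_m\gamma$. Almost everywhere on $Y$ we have $(S_k\gamma_Y)'=(S_k\gamma)'$ for all $k$, so $\|\gamma_Y'\|\le1$ there by \eqref{eq:aespeed}.

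For a unit vector $e$, the function $\langle e,\gamma\rangle$ therefore maps $Y$ to a set of outer measure at most $|Y|$. Its range is an interval, which must have length at most $\ell+\delta$. Take $e$ in the direction joining the endpoints of $\gamma$ and let $\delta\to0$. \qed

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We set the exponential decay of the residual against a slower growth of its fine-scale oscillation, in the spirit of \citet{ly}. In this appendix, $C$ and $\alpha$ are positive constants that depend only on the frame.

Suppose first that $\zeta:\R\to X$ is Lipschitz and compactly supported, with
\begin{equation}\label{eq:regular}
\int\|\zeta\|^2\le1,\qquad\cE(\zeta)\le1,\qquad\sum_{l\ge L}b_l(\zeta)\le2^{-L}\quad(L\ge0).
\end{equation}
We claim that
\begin{equation}\label{eq:deficit}
\Theta(L,m):=\cE(\zeta)-\sum_{k<m}c_L(\mathbf O_k\zeta)\le C\big(e^{-\alpha L}+e^{-\alpha m}\big).
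\end{equation}
Fix an integer $m_0\ge1$ with $\rho^{m_0}\le1/8$. Let $\varepsilon=1/(128m_0)$, take $\nu$ from Lemma~\ref{lem:key}, and put $\kappa=\varepsilon/\nu$ and $\omega=1/(1+\kappa)$. Then $\omega^\nu\ge1/2$, so \eqref{eq:flux} holds.

Subtracting \eqref{eq:loss} at consecutive scales and summing with the weights $\omega^m$ gives
\[
\Lambda_{l+1}-\Lambda_l=(1+\kappa)b_l(\zeta)-(\kappa\beta_l+\beta_l^o).
\]
Since every $\Lambda_l$ is nonnegative, it follows that
\[
\xi_L:=\sum_{l\ge L}(\kappa\beta_l+\beta_l^o)\le\Lambda_L+2^{1-L}.
\]
In particular $\xi_0\le3$, because $\Lambda_0\le c_0(\zeta)\le1$. On the other hand, summing \eqref{eq:flux} over $l\ge L$ gives $\sum_{l>L}\Lambda_l\le64\nu\xi_L$. Thus $\Xi_L=\sum_{l\ge L}\xi_l$ satisfies
\[
\Xi_{L+1}\le64\nu\xi_L+2^{1-L}.
\]
This shows that $\Xi_0\le C$. Substituting $\xi_L=\Xi_L-\Xi_{L+1}$ gives $\Xi_{L+1}\le z^{-1}\Xi_L+2^{1-L}$ with $z=1+1/(64\nu)<2$. Hence $\xi_L\le Cz^{-L}$.

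By \eqref{eq:speed}, \eqref{eq:cb} and \eqref{eq:decay},
\begin{align*}
\Theta(L,m)&=c_L(\mathbf N_m\zeta)+\sum_{l\ge L}\Big(b_l(\mathbf N_m\zeta)+\sum_{k<m}b_l(\mathbf O_k\zeta)\Big)\\
&\le4^{L+1}\rho^m+\kappa^{-1}(1+\kappa)^m\xi_L .
\end{align*}
We have $4\rho^{m_0}\le1/2$ and $(1+\kappa)^{m_0}\le e^{1/(128\nu)}<z$. So $\Theta(L,m_0L)$ decays exponentially in $L$. As $\Theta$ is nonincreasing in both arguments, \eqref{eq:deficit} follows.

Now let $x,e,h$ be as in the theorem, and write $h=a2^{-L}$ with $1\le a<2$ and $L\ge0$. Define $\gamma(s)=x+ase$ on $[0,2]$, extend it affinely on $[-1,0]$ and $[2,3]$ so that it vanishes at $-1$ and $3$, and set it to zero elsewhere. The curve $f=(S_1\gamma,R_1\gamma)$ is bounded by $5$, is $5$-Lipschitz, and is piecewise affine with at most $n_0=4+3(J+2)n$ breakpoints. Its second differences at scale $2^{-l}$ have norm at most $5\cdot2^{-l}$ and vanish outside a set of measure $n_02^{-l}$. Therefore $b_l(f)\le25n_02^{-l}$.

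After division by a constant, each $y_i\gamma$ thus satisfies \eqref{eq:regular}. Also $\cE(S_1\gamma)-c_L(S_1\gamma)\le C2^{-L}$. Summing \eqref{eq:deficit} over $i$ and using \eqref{eq:tree}, we find
\[
c_L(\gamma)-c_L(S_m\gamma)\le\cE(\gamma)-c_L(S_m\gamma)\le C\big(h^\alpha+e^{-\alpha m}\big).
\]
The left side is the integral of a nonnegative function, because $S_m$ is non-expansive. Restricting it to $0\le s\le1/a$ and substituting $t=as$ shows that it is at least
\[
a\int_0^1\Big(1-\frac{\|S_m(x+(t+h)e)-S_m(x+te)\|^2}{h^2}\Big)dt .
\]
This proves the lower bound. The upper bound is non-expansiveness. \qed

\section{Proofs of Corollaries \ref{cor:geodesic} and \ref{cor:jacobian}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:geodesic}]
Clearly $d_m(x,y)\le\|x-y\|$, and by homogeneity it suffices to treat the unit ball. If the claim fails, there is $\delta>0$ such that, for infinitely many $m$, some curve $\gamma_m$ with endpoints in the unit ball has
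\[
\len(S_m\gamma_m)\le\|\gamma_m(1)-\gamma_m(0)\|-\delta .
\]
These curves are uniformly bounded, since $\|S_mx\|^2\ge(1-\rho)\|x\|^2$ for $m\ge2$. Reparametrize them on $[0,1]$ so that $S_m\gamma_m$ is $3$-Lipschitz. Then so is $S_k\gamma_m$ for each $k\le m$.

The $\gamma_m$ are equicontinuous. Otherwise, along a subsequence with $m\to\infty$, there would be arcs with diameters bounded below over parameter intervals of vanishing length. A Hausdorff limit of these arcs is a connected set with more than one point on which every $S_k$ is constant. Such a set is uncountable, which contradicts Lemma~\ref{lem:inverse}.

A subsequence therefore converges uniformly to a curve $\gamma$. By lower semicontinuity of length, $\len(S_k\gamma)\le\|\gamma(1)-\gamma(0)\|-\delta$ for every $k$. This contradicts Theorem~\ref{thm:length}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jacobian}]
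Letting $h\to0$ in Theorem~\ref{thm:rate} gives
\[
\int_0^1\Big(1-\big\|\tfrac d{dt}S_m(x+te)\big\|^2\Big)dt\le Ce^{-\alpha m}.
\]
The first claim follows because $1-s\le1-s^2$ on $[0,1]$ and $[x,y]$ is covered by two unit segments that start in the unit ball.

Let $\mathcal J_m(x)$ be the Jacobian, which exists almost everywhere. Integrate the inequality over $\|x\|\le1$, keep only $t\le1/2$, and sum over an orthonormal basis of vectors $e$. This gives
\[
\int_{\|x\|\le1/2}\operatorname{tr}\big(I-\mathcal J_m(x)^T\mathcal J_m(x)\big)\,dx\le C'e^{-\alpha m}.
\]
The matrix under the trace is positive semidefinite. By Markov's inequality and the Borel--Cantelli lemma, for almost every $x$ in this ball its trace is eventually at most $e^{-\alpha m/2}$. Homogeneity extends this to almost every $x\in\R^n$.
\end{proof}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

We need two properties of $H$. The piecewise affine interpolants of $f$ on the grids of mesh $2^{-i}$ and $2^{-i-1}$ differ by at most $\frac122^{-i/4}H(f)^{1/2}$. Let $\bar f$ be the affine function that agrees with $f$ at $0$ and $1$. Summing over $i$ gives
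\begin{equation}\label{eq:sup}
\sup_{[0,1]}\|f-\bar f\|\le4H(f)^{1/2}.
\end{equation}
The same estimate shows that if $H(f_\nu)$ is bounded, then $f_\nu-\bar f_\nu$ has a uniformly convergent subsequence.

We also need the following rigidity statement, proved in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
Consider a partially frozen network and a continuous curve $\eta$ from an interval $I_0$ to $X$, such that $o_q\eta$ is affine for every $q$. Then $I_0$ is a countable disjoint union of Borel sets $Y$ with the following property: all the maps $N_q$ and $o_q$ agree on $\eta(Y)$ with those of one fully frozen network.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Fix $\varepsilon>0$. We first prove a version with bounded depth.

\medskip\noindent\textbf{Claim.} \emph{There is $\nu\ge1$ such that every Lipschitz $\eta:[0,1]\to X$ satisfies, for some $0\le k\le\nu$,}
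\begin{equation}\label{eq:local}
\sum_{|q|\le k}\lambda_q(\eta)\le\sum_{|q|\le k}\Big(\varepsilon H(N_q\eta)+\nu H(o_q\eta)+\tfrac18\sum_a\lambda_{qa}(\eta)\Big).
\end{equation}

Suppose not. For each $\nu$, choose $\eta_\nu$ for which \eqref{eq:local} fails for all $k\le\nu$. The case $k=0$ shows that $\lambda_\emptyset(\eta_\nu)>0$, and we rescale so that $\lambda_\emptyset(\eta_\nu)=1$. Write $\Sigma_k^\nu=\sum_{|q|\le k}\lambda_q(\eta_\nu)$. For $k\le\nu$, the failure of \eqref{eq:local} gives $\Sigma_{k+1}^\nu\le1+8\Sigma_k^\nu$, and hence
\begin{equation}\label{eq:fail}
\Sigma_k^\nu\le9^k,\qquad\sum_{|q|\le k}H(N_q\eta_\nu)\le\frac{\Sigma_k^\nu}\varepsilon,\qquad\sum_{|q|\le k}H(o_q\eta_\nu)\le\frac{9^k}\nu .
\end{equation}
The curves $\eta_\nu$ themselves need not be bounded, so we will pass to a limit in both the curve and the network. Let $I_0=[\frac14,\frac34]$. Below, ``bounded'' means bounded uniformly for large $\nu$, with a bound that may depend on the word or gate in question.

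\medskip\noindent\emph{Step 1: the limiting network.}
Fix a gate $g$ at $q$ and let $f_\nu=|u_g\eta_\nu|$. This is a fixed linear function of $o_q\eta_\nu$ and the $N_{qa}\eta_\nu$. By \eqref{eq:sup} and \eqref{eq:fail}, there is a constant $C_g$ with $|f_\nu-\bar f_\nu|\le C_g$. Suppose that $f_\nu$ vanishes at some $t_0\in I_0$. The affine function $\bar f_\nu$ is nonnegative on $[0,1]$ and at most $C_g$ at $t_0$, so it is at most $4C_g$ on $[0,1]$. Hence $f_\nu\le5C_g$.

After a diagonal extraction, each gate is therefore of one of two kinds. Either $u_g\eta_\nu$ has a fixed strict sign on $I_0$ for all large $\nu$, or it has a zero in $I_0$ for all large $\nu$ and is bounded. Freeze the gates of the first kind with their signs, leave the others free, and mark the resulting network with a tilde. At any fixed depth and for large $\nu$, it agrees with the original network on $\eta_\nu(I_0)$, and it has the same losses there.

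\medskip\noindent\emph{Step 2: the limiting curve.}
Freeze the remaining gates with sign $+1$ and mark this linear network with a hat. We continue to call a gate free if it is free in the tilde network. Let
\[
Z=\{z\in X:\hat u_g(z)=0\text{ for every free gate }g\}.
\]
By induction on $|q|$, adding $z\in Z$ to the input of the tilde network leaves the input of each free gate unchanged, and
\begin{equation}\label{eq:shift}
\tilde N_q(y+z)=\tilde N_qy+\hat N_qz,\qquad\tilde o_q(y+z)=\tilde o_qy+\hat o_qz .
\end{equation}

A second induction shows that $\tilde N_q\eta_\nu-\hat N_q\eta_\nu$ is bounded on $I_0$. Indeed, if this holds for $q$, then the two inputs of any gate at $q$ differ by a bounded amount. At a frozen gate, both networks apply the same linear map. At a free gate, both inputs are bounded by Step~1. In either case the two results differ by a bounded amount.

In particular, $\hat u_g\eta_\nu$ is bounded on $I_0$ for every free gate. Finitely many of the functionals $\hat u_g$ already define $Z$, so the component of $\eta_\nu$ orthogonal to $Z$ is bounded on $I_0$. Let $z_\nu$ be the orthogonal projection of the affine curve $\bar\eta_\nu$ onto $Z$. Then
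\[
\eta_\nu-z_\nu=(\eta_\nu-\bar\eta_\nu)+(\bar\eta_\nu-z_\nu).
\]
The first term is bounded and has a uniformly convergent subsequence, by \eqref{eq:fail}. The second is affine and bounded on $I_0$. So along a further subsequence, $\eta_\nu-z_\nu$ converges uniformly on $I_0$ to a continuous curve $\eta$.

\medskip\noindent\emph{Step 3: properties of the limit.}
Subtracting $z_\nu$ does not change the inputs of free gates. Hence $\lambda_q(\eta_\nu)\to\tilde\lambda_q(\eta)$, and in particular $\tilde\lambda_\emptyset(\eta)=1$. Put $\ell=\|\eta(\frac34)-\eta(\frac14)\|$. By \eqref{eq:energy}, we can define $\ell_\infty\ge0$ by
\begin{equation}\label{eq:shorter}
\ell_\infty^2=\ell^2-\sum_q\tilde\lambda_q(\eta)\le\ell^2-1 .
\end{equation}
Let $\delta(f)$ denote the uniform distance on $I_0$ from $f$ to the affine functions. By \eqref{eq:shift}, subtracting $z_\nu$ changes each channel and each output by an affine function of $t$, which does not affect $\delta$. So \eqref{eq:sup} and \eqref{eq:fail} show that every $\tilde o_q\eta$ is affine, and that for every $k$,
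\begin{equation}\label{eq:summable}
\sum_{|q|\le k}\delta(\tilde N_q\eta)^2\le\frac{16}\varepsilon\lim_\nu\Sigma_k^\nu=\frac{16}\varepsilon\sum_{|q|\le k}\tilde\lambda_q(\eta)\le\frac{16\ell^2}\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 4: the contradiction.}
Let $\Gamma_k=\big((\tilde o_q\eta)_{|q|<k},(\tilde N_q\eta)_{|q|=k}\big)$. The bound in \eqref{eq:summable} is independent of $k$, so
\[
\delta(\Gamma_k)^2\le\sum_{|q|=k}\delta(\tilde N_q\eta)^2\longrightarrow0 .
\]
Also $\|\Gamma_k(\frac34)-\Gamma_k(\frac14)\|\to\ell_\infty$ by \eqref{eq:energy}. These two facts imply
\[
\|\Gamma_k(s)-\Gamma_k(t)\|\longrightarrow2\ell_\infty|s-t|\qquad(s,t\in I_0).
\]
Now partition $I_0$ as in Lemma~\ref{lem:rigid}. Fully frozen networks are isometries, so $\|\Gamma_k(s)-\Gamma_k(t)\|=\|\eta(s)-\eta(t)\|$ whenever $s$ and $t$ lie in the same set $Y$. Thus $\eta$ is $2\ell_\infty$-Lipschitz on each $Y$.

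Let $e$ be the unit vector along $\eta(\frac34)-\eta(\frac14)$. By continuity, the range of $\langle e,\eta\rangle$ contains an interval of length $\ell$. But its outer measure is at most $\sum_Y2\ell_\infty|Y|=\ell_\infty$. This contradicts \eqref{eq:shorter} and proves the claim.

\medskip\noindent\emph{Step 5: covering the tree.}
We conclude with a stopping-time covering, like the one used by \citet{kw} for the ergodic theorem. Fix a Lipschitz curve $\eta$. For each word $p$, let $k(p)\le\nu$ be given by the claim applied to $N_p\eta$, and call $\{pq:|q|\le k(p)\}$ the block of $p$. Take the block of the empty word, then the blocks of the minimal words not yet covered, and so on. This partitions the set of words.

Within a block, the weights $\omega^{|q|}$ differ by a factor of at most $2$. Adding \eqref{eq:local} over the blocks therefore gives
\[
\sum_q\omega^{|q|}\lambda_q(\eta)\le2\sum_q\omega^{|q|}\big(\varepsilon H(N_q\eta)+\nu H(o_q\eta)\big)+\frac1{4\omega}\sum_q\omega^{|q|}\lambda_q(\eta).
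\]
The left side is finite by \eqref{eq:energy}, and $1/(4\omega)\le1/2$. Absorbing the last term proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

For $t\in I_0$, freeze each free gate with the sign of its input at $\eta(t)$, using $+1$ when the input is zero. Call the resulting assignment of signs $\tau(t)$. We write $N_q^\tau$ and $o_q^\tau$ for the linear maps of the fully frozen network with signs $\tau$.

The subspaces $\bigcap_{|q|\le m}\ker o_q^{\tau(t)}$ decrease with $m$, so they are constant from some least index $m(t)$ onward. Partition $I_0$ according to the value of $m(t)$ and the signs that $\tau(t)$ gives to the gates at words of length at most $m(t)$. This is a countable Borel partition. Any class with at most two points can be split into singletons, for which the assertion is trivial.

Let $Y$ be a class with at least three points. Choose $s\in Y$ with points of $Y$ on both sides, and put $\tau=\tau(s)$ and $m=m(s)$. For $|q|\le m$ we have $o_q^\tau\eta=o_q\eta$ on $Y$. Every other $o_q^\tau$ vanishes on the common kernel of the maps $o_{q'}^\tau$ with $|q'|\le m$, and is therefore a linear function of them. Hence, for \emph{every} $q$, the function $o_q^\tau\eta$ agrees on $Y$ with an affine function.

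We now show by induction that the two networks agree on $\eta(Y)$. Suppose that $N_q\eta=N_q^\tau\eta$ on $Y$, as is the case for the empty word. Then the gates at $q$ have the same inputs in both networks. By \eqref{eq:ell1}, the function
\[
t\longmapsto\sum_{g=(q,j,v)\text{ free}}\phi(v)\Big(|u_g(\eta(t))|-\tau_gu_g(\eta(t))\Big),\qquad t\in Y,
\]
is a linear function of $o_q\eta-o_q^\tau\eta$. It is therefore the restriction of an affine function. It is nonnegative on $Y$ and vanishes at $s$, which lies strictly between two points of $Y$. So it vanishes on all of $Y$.

Since $\phi$ is positive, we conclude that $\tau_gu_g(\eta(t))\ge0$ for every free gate at $q$ and every $t\in Y$. Thus $o_q\eta=o_q^\tau\eta$ and $N_{qa}\eta=N_{qa}^\tau\eta$ on $Y$ for all letters $a$. \qed

\section{Proof of Lemma \ref{lem:inverse}}\label{app:inverse}

Given $x$, freeze every gate in \eqref{eq:tree}, including those of the first layer, with the sign of its input at $x$ (again $+1$ for a zero input). Call this assignment $\tau$. We obtain linear isometries $(S_k^\tau,R_k^\tau)$ that agree with $(S_k,R_k)$ at $x$. The kernels of the $S_k^\tau$ decrease, so they are constant for $k\ge m$, say. If $z\in\ker S_m^\tau$, then for all $k\ge m$,
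\[
|\langle z,x\rangle|=|\langle R_k^\tau z,R_kx\rangle|\le\rho^{(k-1)/2}\|z\|\,\|x\|.
\]
Letting $k\to\infty$ gives
\begin{equation}\label{eq:pinv}
x\perp\ker S_m^\tau,\qquad\text{and so}\qquad x=(S_m^\tau)^+S_mx,
\end{equation}
where $+$ denotes the pseudoinverse. For each $m$ there are only finitely many matrices $S_m^\tau$. \qed

\section{Proof of Theorem \ref{thm:fibers}}\label{app:fibers}

Countability is immediate from Lemma~\ref{lem:inverse}. Let $\mathbb K\subset\R$ be the countable field generated by the entries of the filters, of $\phi$ and of $D^{1/2}$. The matrices $S_m^\tau$ of Appendix~\ref{app:inverse} and their pseudoinverses have entries in $\mathbb K$. Call a signal \emph{generic} if its entries are algebraically independent over $\mathbb K$. Almost every signal is generic, and we fix such an $x$.

\medskip\noindent\emph{Part 1.}
Take $\tau$ and $m\ge2$ as in \eqref{eq:pinv}. The kernel of $S_m^\tau$ has a basis over $\mathbb K$ and is orthogonal to $x$, so it is zero. Suppose that $S_my=S_mx$, and let $\tau'$ be the sign assignment of $y$. Then
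\[
x=(S_m^\tau)^+S_m^{\tau'}y .
\]
The square matrix on the right has entries in $\mathbb K$ and a generic vector in its range, so it is invertible. Thus $y=Mx$, where $M$ belongs to a finite set of invertible matrices over $\mathbb K$. Moreover, $y$ is generic and $S_m^{\tau'}$ is injective.

The sets $\{y:S_my=S_mx\}$ are therefore finite for large $m$, and they decrease to $\mathcal F(x)$. Increase $m$ until equality holds. At a generic point $y$, a linear form over $\mathbb K$ can vanish only if it vanishes identically. Applying this to the gate inputs, layer by layer, shows that $S_m=S_m^{\tau'}$ near $y$. The required inequality thus holds near each point of $\mathcal F(x)$. It holds for signals of large norm because $\|S_my\|^2\ge(1-\rho)\|y\|^2$, and on the remaining compact set by continuity.

\medskip\noindent\emph{Part 2.}
The vector $Sx$ determines $\|x\|$ and
\[
\langle\phi,x\rangle=\langle\phi,\sigma_1(\Phi x)\rangle-\langle\phi,\sigma_2(\Phi x)\rangle .
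\]
It also determines $\|y_i(x)\|^2=\sum_q\|o_qy_i(x)\|^2$ for each $i$. Hence it determines the norm of each first-layer channel, and so $\|\Phi x\|$. For $y=Mx\in\mathcal F(x)$ we therefore have
\[
\|Mx\|^2=\|x\|^2,\qquad\langle\phi,Mx\rangle=\langle\phi,x\rangle,\qquad\|\Phi Mx\|^2=\|\Phi x\|^2 .
\]
These are polynomial relations over $\mathbb K$, so they hold identically in $x$. Thus $M$ is orthogonal, fixes $\phi$, and commutes with $\Phi^2=T^{s_{J+1}}$. Since $T$ is positive semidefinite, $M$ commutes with $T$.

Suppose also that $\mu_3(y)=\mu_3(x)$. In the same way, $\Pi=D^{1/2}MD^{-1/2}$ preserves the cubic form $\sum_v\mathbf x(v)^3$. Taking Hessian determinants gives
\[
(\det\Pi)^2\prod_v(\Pi\mathbf x)(v)=\prod_v\mathbf x(v).
\]
By unique factorization, $\Pi$ has exactly one nonzero entry in each row and column. These entries have cube $1$, so $\Pi$ is a permutation matrix. It fixes $\mathbf d$ and commutes with $P$. Hence it commutes with $D$ and $A$, and $M=\Pi$ is an automorphism of $G$. Conversely, automorphisms commute with the filters and activations and fix $\mathbf d$, so they preserve both $S$ and $\mu_3$. \qed

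\end{document}
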